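\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ipcw}{\text{\upshape\textsc{ipcw}}}
\newcommand{\eff}{\mathrm{eff}}

\title{Redistribution to the right as an efficient\\ augmented IPCW estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Aalen--Johansen estimator was recently shown to equal an inverse probability of censoring weighted estimator augmented by a Markov prediction. We extend this finite-sample identity to a family of redistribution estimators, whose predictions may use any grouping of the subjects at risk. One member, which rescales the residuals in a group of size $b\ge3$ by $(b-1)/(b-2)$, turns the augmentation into an exact martingale integral, a property that the Aalen--Johansen lacks. With groups formed from an $m$-valued summary of the history, its normalized linearization remainder has mean square $O(m/n)$ uniformly over all multistate processes, and no estimator improves on this order. It is free of the error of the Markov prediction and, as the summary is refined, attains the semiparametric efficiency bound for every process, even if the censoring hazard depends on the current state in an unknown way.
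\end{abstract}

\section{Background}\label{sec:background}
Let $Y$ be a process on the states $\{0,\ldots,K\}$ whose paths are right-continuous with left limits, and consider estimating $p_k(t)=\pr\{Y(t)=k\}$ from $n$ right-censored trajectories. The usual estimator, due to \citet{aalen1978}, is
\begin{equation}\label{eq:aj}
 \widehat p_k(t)=n^{-1}\sum_{i=1}^n\widehat P_{Y_i(0),k}(0,t),\qquad
 \widehat P(s,t)=\prod_{s<u\le t}\{I+\mathrm d\widehat\Lambda(u)\},
\end{equation}
where $\mathrm d\widehat\Lambda$ is the matrix of Nelson--Aalen increments. Independent censoring is enough for its consistency, whether or not $Y$ is Markov \citep{datta2001,glidden2002}. If the process is non-Markov and censoring depends on the current state, it generally needs reweighting \citep{datta2002}.

\citet[Theorem~1]{mao2026} traced this robustness to an algebraic identity. For any working censoring distribution, \eqref{eq:aj} is the inverse probability of censoring weighted (IPCW) estimator plus an augmentation term, of the form introduced by \citet{robins1992}, in which $\widehat P_{Y_i(s-),k}(s,t)$ predicts the outcome. \citet{xu2026} give a related identity for the weighted Kaplan--Meier estimator in discrete time.

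The identity leaves two things to be desired. First, the prediction is tied to a Markov model. Mao shows that this costs efficiency twice: the earlier history is ignored, and the prediction does not converge to the right probability even given the current state. His least-squares adjustment recovers part of the former loss and none of the latter. Second, the prediction at $s$ is computed from data after $s$. The augmentation term is therefore not a martingale integral, and it is centred only in the limit. The obvious remedy for the first problem, enlarging the state space to hold more of the history, aggravates the second (Proposition~\ref{prop:ajbias} below).

There are other ways to use the history. \citet{malani1995} adapted the redistribution-to-the-right algorithm of \citet{efron1967} to disease markers, and \citet{murray1996} stratified on categorical covariates recorded at finitely many times. For general multistate processes, \citet{maltzahn2026} construct a one-step estimator. Its efficiency requires a consistent fit of the full-history prediction, an empirical process condition or cross-fitting, and an assumed bound on a second-order remainder. In randomized experiments with baseline covariates, leave-one-out and related corrections are known to remove the bias of adjustment and to accommodate many covariates \citep{wager2016,wu2018,lu2023}. We borrow that idea. The new difficulty is that subjects change groups over time, so that each imputation is built from later ones made in other groups.

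We show that both problems can be solved without giving up the identity. It holds for a whole family of redistribution estimators, of which the Aalen--Johansen is one, and a particular member makes the augmentation an exact martingale integral. Three results follow for that member. First, under independent censoring its bias is zero or exponentially small, however many groups are used. Second, it can be linearized with any $o(n)$ number of history groups, with a remainder of the smallest possible order. Third, it attains the efficiency bound with no model, smoothness condition, sample splitting or estimate of the censoring distribution.

\section{Redistribution as augmented IPCW}
\subsection{Observed data and the estimators}
Fix $k$ and $t$. Write $f=I\{Y(t)=k\}$ and $p=p_k(t)$. The history $\mathcal H(s-)$ consists of the path of $Y$ before $s$ and, if one is recorded, that of a vector of markers, also right-continuous with left limits. Let $D\le\infty$ be the absorption time and $C>0$ the censoring time. Put
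\[
 T=D\wedge t,\qquad X=C\wedge D,\qquad R(s)=I(X\ge s),\qquad N(s)=I(C\le s,\,C<D).
\]
A subscript $i$ refers to one of $n$ independent and identically distributed subjects. We call subject $i$ complete if $C_i>T_i$, and write $\mathcal R(s)=\{i:R_i(s)=1\}$ for the risk set and $\bar f=n^{-1}\sum_if_i$ for the proportion that would be observed without censoring.

Let $S(s)\in\{1,\ldots,J\}$ be a known measurable function of $\{s,\mathcal H(s-)\}$, called the stratum. We assume that, given the whole trajectory,
\begin{equation}\label{eq:cens}
 C\text{ has hazard }\mathrm dA^{(j)}(s)\text{ at times }s\text{ with }S(s)=j,
\end{equation}
where $A^{(1)},\ldots,A^{(J)}$ are unknown continuous cumulative hazards, finite at $t$. The case $J=1$ is the independent censoring of \citet{mao2026}, and $S(s)=Y(s-)$, up to relabelling, gives state-dependent censoring. With $A=\sum_jA^{(j)}$, the hazard of subject $i$ is $\lambda_i(s)\dd A(s)$, where $\lambda_i(s)\in[0,1]$ is constant within strata. Let $G_i(s)=\exp(-\int_0^s\lambda_i\dd A)$ and $\gamma=e^{A(t)}$. Throughout, $\kappa$ denotes a finite constant that depends only on $(\gamma,J)$ and may change from line to line. With probability one, the censoring times in $(0,t]$ differ from one another, from the transition times and from $t$; we consider only such samples.

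A working censoring function $G^*$ is any right-continuous nonincreasing function with $G^*(0)=1$ and $G^*(t)>0$. With $\mathrm dA^*=-\mathrm dG^*/G^*_-$, define
\[
 \widehat p_k^{\ipcw}(t;G^*)=n^{-1}\sum_{i=1}^n\frac{I(C_i>T_i)f_i}{G^*(T_i)},\qquad
 M_i(s;G^*)=N_i(s)-\int_0^sR_i\dd A^*.
\]
Let $\mathcal G_s$ be generated by the $n$ uncensored trajectories and by $\{N_i(u):u\le s,\ i\le n\}$. Thus conditioning on $\mathcal G_0$ fixes the trajectories. The processes $M_i(s)=M_i(s;G_i)$ are orthogonal $\mathcal G$-martingales with $\mathrm d\langle M_i\rangle=R_i\lambda_i\dd A$ \citep[Chapter~II]{andersen1993}.

A \emph{grouping} assigns to each $s\in(0,t]$, measurably, a partition of $\mathcal R(s)$. It is predictable if the partition at $s$ is determined by the data observed before $s$. The partitions at different times need not be related. Let $B_i(s)$ denote the group containing subject $i$.

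\begin{definition}\label{def:red}
Choose a grouping, a finite set of update times in $(0,t]$ that includes the observed censoring times, and a real multiplier $\rho$ for each group at each update time. Construct right-continuous pseudo-outcomes $F_i(s)$ backward in time, starting from $F_i(t)=f_i$ for the complete subjects. At an update time $s$, in each group, let $\mu$ be the mean of $F_j(s)$ over the members not censored at $s$, and set
\begin{equation}\label{eq:update}
 F_j(s-)=\begin{cases}\mu&\text{if $j$ is censored at $s$},\\
 \mu+\rho\{F_j(s)-\mu\}&\text{otherwise}.\end{cases}
\end{equation}
A censored subject who is alone in its group receives a default value instead. The pseudo-outcomes do not change in any other way. The \emph{redistribution estimator} and its \emph{prediction} are
\[
 \widehat p_k^{\,\rm red}(t)=n^{-1}\sum_{i=1}^nF_i(0),\qquad
 \widehat Q_i(s)=|B_i(s)|^{-1}\sum_{j\in B_i(s)}F_j(s-).
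\]
\end{definition}

The choice $\rho=1$ passes the mass of a censored subject to the rest of its group, in the manner of \citet{efron1967} and \citet{malani1995}. We shall see that $\rho=0$ yields the Aalen--Johansen. Our proposal uses a multiplier slightly above one.

\begin{definition}\label{def:cor}
The \emph{corrected estimator} $\widetilde p_k(t)$ is the redistribution estimator that updates only at censoring times, and only the group of the censored subject $i$, with
\begin{equation}\label{eq:rho}
 \rho=(b-1)/(b-2)
\end{equation}
if this group has $b\ge3$ members including $i$. For $b=2$ the multiplier has no effect. For $b=1$ the default is $I\{Y_i(s-)=k\}$.
\end{definition}

Under \eqref{eq:rho}, $\rho\{F_j(s)-\mu\}$ is a leave-one-out residual: it is $F_j(s)$ minus the mean over the other $b-2$ uncensored members.

\subsection{A finite-sample identity}

\begin{theorem}\label{thm:id}
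\begin{itemize}
\item[(i)] For every redistribution estimator, every $G^*$ and every sample,
\begin{equation}\label{eq:id}
 \widehat p_k^{\,\rm red}(t)=\widehat p_k^{\ipcw}(t;G^*)
 +\underbrace{n^{-1}\sum_{i=1}^n\int_0^t\frac{\widehat Q_i(s)}{G^*(s)}\dd M_i(s;G^*)}_{\text{Augmentation term}}.
\end{equation}
The Aalen--Johansen is a redistribution estimator, with $\widehat Q_i(s)=\widehat P_{Y_i(s-),k}(s,t)$ at every $s$ that is not an observed transition time.

\item[(ii)] For the corrected estimator with any predictable grouping, there are bounded $\mathcal G$-predictable processes $\xi_i$, given in \eqref{eq:xi} and free of $G^*$, such that
\begin{equation}\label{eq:forward}
 \widetilde p_k(t)=\bar f-n^{-1}\sum_{i=1}^n\int_0^t\xi_i\dd N_i,
 \qquad \sum_{i\in B}\xi_i(s)=0
\end{equation}
for every group $B$ at time $s$ with $|B|\ge3$. In every sample with no smaller group, and for every $G^*$, the augmentation term in \eqref{eq:id} therefore equals
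\begin{equation}\label{eq:mart}
 n^{-1}\sum_{i=1}^n\int_0^t\left\{\frac{f_i}{G^*(s)}-\xi_i(s)\right\}\dd M_i(s;G^*).
\end{equation}

\item[(iii)] Suppose further that $J=1$, with censoring survival function $G$, and that all groups have at least three members whenever the risk set does. Then, with $n_t=\sum_iI(D_i\ge t)$,
\begin{equation}\label{eq:bias}
 \big|E\{\widetilde p_k(t)\mid\mathcal G_0\}-\bar f\big|\le\kappa\,n^{-1/2}\{1-G(t)/2\}^{n_t/2}.
\end{equation}
If $D=\infty$, the mean of $\widetilde p_k(t)$ given the trajectories and the ordered censoring times is exactly $\bar f$ whenever at least two subjects are complete.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:thm}, and its idea is as follows. Update \eqref{eq:update} preserves the total of the pseudo-outcomes already present in a group, and this alone gives (i). For (ii), we transpose the backward recursion into a forward recursion on weights. The multiplier \eqref{eq:rho} is the only one for which an arbitrary vector of weights is unchanged on average when a randomly chosen member of the group is censored. Part (iii) follows because the only remaining bias comes from risk sets of size one or two.

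\subsection{Interpretation and implications}
Theorem~1 of \citet{mao2026} is a special case of (i). It takes a $G^*$ with no jumps at $t$ or at the observed transition times, so these times do not contribute to the integral. Part (i) shows that neither the Markov model nor the product integral is essential. In fact, Appendix~\ref{app:identity} identifies exactly what is needed. An augmented IPCW estimator is free of $G^*$ if and only if, in every risk set, the predictions add up to the outcomes, each missing outcome being replaced by the prediction at the time of censoring.

At $G^*=G$, expression \eqref{eq:mart} integrates a predictable process against a martingale. No condition is placed on the number of groups or on how often they change. The exact statement in (iii) also covers absorbing states if the censoring times of absorbed subjects are known, as under administrative censoring, since these subjects can then be kept in the risk set. The Aalen--Johansen has no such property, even when every occupied state holds many subjects.

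\begin{proposition}\label{prop:ajbias}
Let $J=1$, $t=3$ and $G(1)=G(3)=\pi\in(0,1)$. For all positive integers $a$ and $l$, there are $n=3al$ trajectories on $4l+2$ states, with at least $a$ trajectories in each occupied state at all times, such that
\[
 E\{\widehat p_k(t)\mid\mathcal G_0\}-\bar f=-\frac{1-\pi}{24\pi a}\{1+o(1)\}\qquad(a\to\infty),
\]
where the left-hand side does not depend on $l$.
\end{proposition}
Appendix~\ref{app:ajbias} contains the proof. Since $E\{\widehat p_k^{\ipcw}(t;G)\mid\mathcal G_0\}=\bar f$, this is the conditional mean of the Markov augmentation. It is of the order of the number of states divided by $n$, and so dominates $n^{-1/2}$ once that number grows faster than $n^{1/2}$.

The corrected estimator is simple to compute. The forward weights in \eqref{eq:L} involve neither $k$ nor $t$, so one pass through the censoring times gives all the occupation probabilities. These sum to one over $k$, because \eqref{eq:update} is linear and preserves constants. When the weights within a group are equal, the multiplier has no effect. With a single transient state and a single group, we thus recover the Kaplan--Meier and cumulative incidence estimators.

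\section{Asymptotic analysis}\label{sec:asymp}
We now form the groups from a summary of the history, which may become finer as $n$ grows.

\begin{definition}\label{def:work}
A \emph{working state} is a known measurable function $Z(s)\in\{1,\ldots,m\}$ of $\{s,\mathcal H(s-)\}$ that determines $S(s)$. The subjects at risk at $s$ who share a value of $Z(s)$ form a cell. Within each stratum, select a largest cell, breaking ties by the value of $Z(s)$, and attach to it all other cells with fewer than three members. The resulting sets are the groups.
\end{definition}

This grouping is predictable and has at most $m$ groups, each within a stratum. A group has fewer than three members only if it contains everyone at risk in its stratum. Hereafter $\widetilde p_k(t)$ uses this grouping. For a generic subject, with censoring survival function $G(s)$, let
\[
 q(s)=E\{f\mid R(s)=1,Z(s)\},\qquad c(s)=\cov\{f,G(s)^{-1}\mid R(s)=1,Z(s)\},
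\]
and define
\begin{equation}\label{eq:phiz}
 \phi_Z=\frac{I(C>T)f}{G(T)}-p+\int_0^t\left\{\frac{q(s)}{G(s)}+c(s)\right\}\dd M(s).
\end{equation}
Under independent censoring, $G$ is nonrandom and $c=0$.

\begin{proposition}\label{prop:lin}
Under \eqref{eq:cens}, for every $n$, every law of the trajectories and every working state with $m$ values,
\begin{gather}
 nE\Big\{\widetilde p_k(t)-p-n^{-1}\sum_{i=1}^n\phi_{Z,i}\Big\}^2\le\kappa\,\frac mn,\label{eq:lin}\\
 E\Big[n^{-1}\sum_{i=1}^n\int_0^t\{\widehat Q_i(s)-q_i(s)\}^2\dd N_i(s)\Big]\le\kappa\,\frac mn.\label{eq:pred}
\end{gather}
\end{proposition}
The proof, in Appendix~\ref{app:lin}, uses the martingale in Theorem~\ref{thm:id} where one would ordinarily use a Donsker argument. It therefore needs no finite transition intensities and no lower bound on the probabilities of the cells.

By \eqref{eq:pred}, the prediction in the identity estimates the true conditional probability, rather than a Markov surrogate for it. Suppose that $J=1$ and $Z(s)$ is the current state. Then $\phi_Z$ is the optimal current-state influence function $\phi_q$ of \citet[Proposition~3]{mao2026}. By his Proposition~4, the asymptotic variance of $\widetilde p_k(t)$ is lower than that of the Aalen--Johansen by the whole component due to the error of the Markov prediction. For fixed $m$, this influence function can also be reached by estimating the censoring hazard within cells \citep{robins1992,vdl2003}. The point of \eqref{eq:lin} is that the linearization holds uniformly and for all $m=o(n)$. Neither this range nor the rate can be improved.

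\begin{proposition}\label{prop:lower}
Let $J=1$ and $G(t_0)=\pi\in(0,1)$ for some $t_0<t$. For every $1\le m\le n$, there are a working state with $m$ values and a finite family of laws of the trajectories such that every statistic $\widehat\theta$, even one that uses the true $G$, satisfies
\[
 \max\ nE\Big(\widehat\theta-p-n^{-1}\sum_{i=1}^n\phi_{Z,i}\Big)^2\ge\frac{1-\pi}{32\pi}\,\frac mn,
\]
where the maximum is over the family.
\end{proposition}
Appendix~\ref{app:lower} proves this by a hypercube argument of Assouad's type \citep[Chapter~2]{tsybakov2009}.

\section{Model-free attainment of the efficiency bound}\label{sec:eff}
Let $Q(s)=E\{f\mid\mathcal H(s-)\}$, taken jointly measurable. The efficient influence function for $p$ is
\begin{equation}\label{eq:eff}
 \phi^{\eff}=\frac{I(C>T)f}{G(T)}-p+\int_0^t\frac{Q(s)}{G(s)}\dd M(s);
\end{equation}
see \citet{robins1992}, \citet{vdl2003} and \citet[Section~2.3]{maltzahn2026}. We measure the information that the working state omits by
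\[
 \varepsilon_Z^2=E\int_0^tR(s)\frac{\{Q(s)-q(s)\}^2}{G(s)^2}\lambda(s)\dd A(s).
\]
For $J=1$ and $Z(s)$ the current state, this is the component of Mao's variance gap that is due to earlier history.

A single sequence of working states makes $\varepsilon_Z$ vanish for every process. Let $Z^{(l)}(s)$ record $S(s)$, $Y(s-)$, and the state and markers at each multiple of $2^{-l}t$ in $[0,s)$. Each marker is truncated to $[-l,l]$ and rounded down to a multiple of $2^{-l}$. The number $m_l$ of possible values is finite and known.

\begin{proposition}\label{prop:eff}
Under \eqref{eq:cens}, let $\Delta_n=\widetilde p_k(t)-p-n^{-1}\sum_i\phi_i^{\eff}$.
\begin{itemize}
\item[(i)] For every $n$ and every working state, $nE(\Delta_n^2)\le\{\varepsilon_Z+\kappa(m/n)^{1/2}\}^2$.
\item[(ii)] If $J=1$, then, with $y=\pr(X\ge t)$,
\[
 \big|nE\{\widetilde p_k(t)-p\}^2-\var(\phi^{\eff})-nE(\Delta_n^2)\big|\le\kappa e^{-ny/4}.
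\]
\item[(iii)] Take $Z=Z^{(l_n)}$, where $l_n\to\infty$ and $m_{l_n}=o(n)$. Then $nE(\Delta_n^2)\to0$ for every law of the trajectories and all hazards in \eqref{eq:cens}. Hence $\widetilde p_k(t)$ is asymptotically efficient.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:eff}. Parts (i) and (ii) bound the efficiency gap at every sample size, with a term of order $m/n$ in place of the error of the Markov prediction. For example, suppose that $J=1$, $y>0$, and $Q(s)$ is a H\"older function of order $\alpha\le1$, uniformly in $s$, of a known history score in $[0,1]^r$. Cubes of side about $n^{-1/(2\alpha+r)}$ then give a gap of $O\{n^{-2\alpha/(2\alpha+r)}\}$.

For inference with $J=1$ and $y>0$, note that $\var(\phi_Z)=p(1-p)+E\int_0^tq(1-q)G^{-2}\dd N$, by \eqref{eq:phialt} and the martingale isometry. Replace $p$ by $\widetilde p_k(t)$, $q_i$ by $\widehat Q_i$ truncated to $[0,1]$, $G$ by its Kaplan--Meier estimator, and the expectation by a sample average. By \eqref{eq:pred}, the resulting variance estimator is consistent whenever $m=o(n)$.

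Three limitations should be kept in mind. The weights can be negative, so that $\widetilde p_k(t)$ can fall outside $[0,1]$; truncating it cannot increase the squared error but forfeits the exact identities. The number of censoring strata is held fixed, although the number of working states is not. Finally, the results are pointwise in $t$, and we have not studied the estimator by simulation.

\begin{thebibliography}{99}
\bibitem[Aalen and Johansen(1978)]{aalen1978}
O.~O. Aalen and S.~Johansen. An empirical transition matrix for non-homogeneous Markov chains based on censored observations. \emph{Scandinavian Journal of Statistics}, 5:141--150, 1978.
\bibitem[Andersen et~al.(1993)]{andersen1993}
P.~K. Andersen, {\O}.~Borgan, R.~D. Gill, and N.~Keiding. \emph{Statistical Models Based on Counting Processes}. Springer, 1993.
\bibitem[Datta and Satten(2001)]{datta2001}
S.~Datta and G.~A. Satten. Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statistics \& Probability Letters}, 55:403--411, 2001.
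\bibitem[Datta and Satten(2002)]{datta2002}
S.~Datta and G.~A. Satten. Estimation of integrated transition hazards and stage occupation probabilities for non-Markov systems under dependent censoring. \emph{Biometrics}, 58:792--802, 2002.
\bibitem[Efron(1967)]{efron1967}
B.~Efron. The two sample problem with censored data. In \emph{Proceedings of the Fifth Berkeley Symposium}, volume~4, pages 831--853, 1967.
\bibitem[Glidden(2002)]{glidden2002}
D.~V. Glidden. Robust inference for event probabilities with non-Markov event data. \emph{Biometrics}, 58:361--368, 2002.
\bibitem[Lu et~al.(2023)]{lu2023}
X.~Lu, F.~Yang, and Y.~Wang. Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073, 2023.
\bibitem[Malani(1995)]{malani1995}
H.~M. Malani. A modification of the redistribution to the right algorithm using disease markers. \emph{Biometrika}, 82:515--526, 1995.
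\bibitem[Maltzahn et~al.(2026)]{maltzahn2026}
N.~N. Maltzahn, G.~D. Luk\'ats, and K.~R{\o}ysland. Robust estimation of occupation probabilities for coarsened multistate processes. arXiv:2606.27952, 2026.
\bibitem[Mao(2026)]{mao2026}
L.~Mao. Aalen--Johansen as an augmented IPCW estimator. arXiv:2611.32026, 2026.
\bibitem[Murray and Tsiatis(1996)]{murray1996}
S.~Murray and A.~A. Tsiatis. Nonparametric survival estimation using prognostic longitudinal covariates. \emph{Biometrics}, 52:137--151, 1996.
\bibitem[Robins and Rotnitzky(1992)]{robins1992}
J.~M. Robins and A.~Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, pages 297--331. Birkh\"auser, 1992.
\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van~der Laan and Robins(2003)]{vdl2003}
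M.~J. van~der Laan and J.~M. Robins. \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer, 2003.
\bibitem[Wager et~al.(2016)]{wager2016}
S.~Wager, W.~Du, J.~Taylor, and R.~Tibshirani. High-dimensional regression adjustments in randomized experiments. \emph{Proceedings of the National Academy of Sciences}, 113:12673--12678, 2016.
\bibitem[Wu and Gagnon-Bartsch(2018)]{wu2018}
E.~Wu and J.~A. Gagnon-Bartsch. The LOOP estimator: Adjusting for covariates in randomized experiments. \emph{Evaluation Review}, 42:458--488, 2018.
\bibitem[Xu et~al.(2026)]{xu2026}
W.~Xu, Y.~Zhang, T.~Gerhard, and Z.~Tan. Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702, 2026.
\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theHequation}{A\arabic{equation}}
\begin{center}{\Large\bfseries Appendix}\end{center}

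\section{Proof of Theorem~\ref{thm:id}}\label{app:thm}
\subsection{The identity}\label{app:identity}
As $\mathrm d(1/G^*)=\mathrm dA^*/G^*$, we have $\int_0^tR_i\dd A^*/G^*=1/G^*(X_i\wedge t)-1$. Treating complete and censored subjects separately gives the standard relation \citep{robins1992}
\begin{equation}\label{eq:weight}
 \frac{I(C_i>T_i)}{G^*(T_i)}=1-\int_0^t\frac{\mathrm dM_i(s;G^*)}{G^*(s)}.
\end{equation}
Consider arbitrary bounded measurable predictions $h_i(s)$. Put $f_i^\dagger=f_i$ for a complete subject and $f_i^\dagger=h_i(C_i)$ otherwise. Multiply \eqref{eq:weight} by $f_i^\dagger$ and use $\int_0^t(h_i-f_i^\dagger)\dd N_i/G^*=0$ to obtain
\begin{equation}\label{eq:general}
 n\widehat p_k^{\ipcw}(t;G^*)+\sum_i\int_0^t\frac{h_i(s)}{G^*(s)}\dd M_i(s;G^*)
 =\sum_if_i^\dagger-\int_0^t\sum_{i\in\mathcal R(s)}\{h_i(s)-f_i^\dagger\}\dd\{1/G^*(s)\}.
\end{equation}
This is free of $G^*$ if and only if
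\begin{equation}\label{eq:balance}
 \sum_{i\in\mathcal R(s)}h_i(s)=\sum_{i\in\mathcal R(s)}f_i^\dagger\qquad(0<s\le t).
\end{equation}
Sufficiency is immediate. For necessity, compare $G^*\equiv1$ with a step function whose only jump is at $s$.

Now take $h_i=\widehat Q_i$. After \eqref{eq:update}, the mean over the group equals the value given to the censored member, so $f_i^\dagger=F_i(C_i-)$ for a censored subject. Every subject thus enters the backward recursion with the value $f_i^\dagger$. An update at a time $u\ge s$ acts within subsets of $\mathcal R(u)\subseteq\mathcal R(s)$ and preserves the total of the pseudo-outcomes already defined there. Consequently
\[
 \sum_{i\in\mathcal R(s)}\widehat Q_i(s)=\sum_{i\in\mathcal R(s)}F_i(s-)=\sum_{i\in\mathcal R(s)}f_i^\dagger,
\]
which is \eqref{eq:balance}. The same reasoning for the whole sample gives $\sum_iF_i(0)=\sum_if_i^\dagger$. Hence \eqref{eq:general} reduces to \eqref{eq:id}.

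To obtain the Aalen--Johansen, group by $Y_i(s-)$ and update all groups with $\rho=0$ at every observed censoring or transition time. Use the default $\widehat P_{Y_i(s-),k}(s,t)$. We claim that $F_i(s)=\widehat P_{Y_i(s),k}(s,t)$ wherever $F_i(s)$ is defined. This is true at $s=t$ and after absorption, and neither side changes between update times. Proceed backward. At a censoring time, $\widehat P(\cdot,t)$ does not jump and the pseudo-outcomes are constant within groups, so the claim is preserved. At a transition time $s$, the update gives every subject at risk in state $j$ the value
\[
 \sum_{j'}\{I+\mathrm d\widehat\Lambda(s)\}_{jj'}\widehat P_{j'k}(s,t)=\widehat P_{jk}(s-,t),
\]
so it is preserved again. At $s=0$ the claim gives \eqref{eq:aj}. It also gives $\widehat Q_i(s)=\widehat P_{Y_i(s-),k}(s-,t)$, which completes the proof of (i).

\subsection{The forward weights}
Consider a group $B$ of size $b\ge3$ and a vector $w\in\mathbb R^B$. In calculations within a group, bars denote means over $B$, vectors are restricted to $B$, and $|\cdot|$ is the Euclidean norm. Put $d_j=w_j-\bar w$ and $e_j=f_j-\bar f_B$. For $i\in B$, define $L_iw\in\mathbb R^B$ by
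\begin{equation}\label{eq:L}
 (L_iw)_i=0,\qquad (L_iw)_j=\frac{b\bar w}{b-1}+\rho\Big(d_j+\frac{d_i}{b-1}\Big)\quad(j\ne i).
\end{equation}
The term in parentheses is the deviation of $w_j$ from the mean of $w$ over $B\setminus\{i\}$. Thus $L_i$ preserves the total weight. If $i$ is censored at $s$, then \eqref{eq:update} gives
\begin{equation}\label{eq:dual}
 \sum_{j\in B}w_jF_j(s-)=b\bar w\mu+\rho\sum_{j\ne i}w_j\{F_j(s)-\mu\}=\sum_{j\ne i}(L_iw)_jF_j(s).
\end{equation}
Summing \eqref{eq:L} over $i$ yields $\sum_i(L_iw)_j=b\{\bar w+\rho d_j(b-2)/(b-1)\}$. Therefore
\begin{equation}\label{eq:mean}
 \sum_{i\in B}L_iw=bw\quad\text{for all }w
\end{equation}
if and only if $\rho$ is given by \eqref{eq:rho}, as we assume from now on. Also,
\[
 |L_iw|^2=\frac{b^2\bar w^2}{b-1}+\rho^2\Big(|d|^2-\frac{b\,d_i^2}{b-1}\Big),\qquad |w|^2=b\bar w^2+|d|^2,
\]
so that
\begin{equation}\label{eq:growth}
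 \sum_{i\in B}(|L_iw|^2-|w|^2)=\frac{b}{b-1}\,b\bar w^2+\frac{b}{b-2}\,|d|^2\le\frac{b}{b-2}\,|w|^2.
\end{equation}
Define $\xi_i(w)=(w-L_iw)^{\mathsf T}f$, where $f=(f_j)_{j\in B}$. Because the total weight is preserved, $f$ can be replaced by $e$, and \eqref{eq:L} gives
\begin{equation}\label{eq:xi}
 \xi_i(w)=\frac{b}{b-1}\,\bar we_i+\frac{b}{b-2}\Big(d_ie_i-b^{-1}\sum_{j\in B}d_je_j\Big).
\end{equation}
These quantities sum to zero over $B$.

For $B=\{i,j\}$, let $L_iw$ have entries $0$ and $w_i+w_j$ at $i$ and $j$, and let $\xi_i(w)=w_i(f_i-f_j)$. The two ends of \eqref{eq:dual} are again equal. For $B=\{i\}$, let $L_iw=0$ and $\xi_i(w)=w_i[f_i-I\{Y_i(s-)=k\}]$. In these two cases $|\xi_i(w)|\le|w_i|$, and the left-hand side of \eqref{eq:growth} is $4w_iw_j$ or $-w_i^2$. For $b\ge3$, the norm of the vector \eqref{eq:xi} is at most $3(b^{1/2}|\bar w|+|d|)$, since $|e_j|\le1$. Thus, for every $b\ge1$, $\xi_i(w)$ is linear in $w$ and
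\begin{equation}\label{eq:bounds}
 \sum_{i\in B}(|L_iw|^2-|w|^2)\le3|w|^2,\qquad \sum_{i\in B}\xi_i(w)^2\le18|w|^2.
\end{equation}

Start at a time $\tau$ from a vector $w(\tau)\in\mathbb R^n$ that vanishes on the subjects censored by $\tau$. Whenever a subject $i$ is censored at $s>\tau$, apply $L_i$ to the coordinates in $B_i(s)$. Write $\xi_i(s)$ for $\xi_i\{w(s-)\}$ computed in $B_i(s)$, with $\xi_i(s)=0$ if $i$ is not at risk. The sum of $w_j(s)\{F_j(s)-f_j\}$ over the subjects not yet censored vanishes at $s=t$. It changes only when a subject $i$ is censored, and then by $\xi_i(s)$; this follows from \eqref{eq:dual} for $b\ge2$ and from the default for $b=1$. Hence
\begin{equation}\label{eq:telescope}
 \sum_jw_j(\tau)\{F_j(\tau)-f_j\}=-\sum_i\int_{(\tau,t]}\xi_i\dd N_i.
\end{equation}

Unless stated otherwise, take $\tau=0$ and $w_j(0)=1$ for all $j$. Then \eqref{eq:telescope} is \eqref{eq:forward}. The $\xi_i$ are $\mathcal G$-predictable, and they are bounded for fixed $n$ because there are at most $n$ updates. If no group has fewer than three members, then $\sum_i\xi_i(s)=0$ for all $s$, so $\mathrm dN_i$ in \eqref{eq:forward} may be replaced by $\mathrm dM_i(s;G^*)$. By \eqref{eq:weight}, $\widehat p_k^{\ipcw}(t;G^*)=\bar f-n^{-1}\sum_i\int_0^tf_i\dd M_i(s;G^*)/G^*(s)$. Subtraction gives \eqref{eq:mart}, and (ii) is proved.

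\subsection{The conditional mean}
Suppose that each group $B$ lies within a stratum, so that its members share a value $\lambda_B\le1$ of $\lambda_i$. By \eqref{eq:bounds}, the compensator of $|w(s)|^2$, with the norm now taken over all subjects, has density at most $3|w(s-)|^2$ with respect to $A$. Gronwall's inequality gives
\begin{equation}\label{eq:w2}
 E\{|w(s)|^2\mid\mathcal G_\tau\}\le\gamma^3|w(\tau)|^2\qquad(\tau\le s\le t)
\end{equation}
for any stopping time $\tau$ and any bounded $\mathcal G_\tau$-measurable starting vector.

Under the conditions of (iii), \eqref{eq:forward} shows that
\[
 \beta:=E\{\widetilde p_k(t)\mid\mathcal G_0\}-\bar f=-n^{-1}\int_0^tE\Big\{\sum_i\xi_i(s)\,\Big|\,\mathcal G_0\Big\}\dd A(s).
\]
The sum vanishes unless $|\mathcal R(s)|\le2$, in which case $|\mathcal R(t)|\le2$ and the sum is at most $2^{1/2}|w(s-)|$ in absolute value. By the Cauchy--Schwarz inequality and \eqref{eq:w2},
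\[
 \beta^2\le\kappa n^{-1}\pr\{|\mathcal R(t)|\le2\mid\mathcal G_0\}.
\]
Given $\mathcal G_0$, $|\mathcal R(t)|$ is binomial with parameters $n_t$ and $G(t)$. The last probability is therefore at most $4E\{2^{-|\mathcal R(t)|}\mid\mathcal G_0\}=4\{1-G(t)/2\}^{n_t}$, which proves \eqref{eq:bias}.

Finally, let $D=\infty$ and condition on the trajectories and the ordered censoring times. If two subjects are complete, the risk set has at least three members at every censoring time $s\le t$, so $\sum_i\xi_i(s)=0$. Given also the identities of the subjects censored earlier, the $\xi_i(s)$ are fixed and the subject censored at $s$ is uniform on $\mathcal R(s)$. The contribution of each censoring time to \eqref{eq:forward} thus has mean zero. This completes the proof of (iii).

\section{Proof of Proposition~\ref{prop:ajbias}}\label{app:ajbias}
First let $l=1$, and take three classes of $a$ subjects. Class~1 starts in one state, and classes 2 and 3 start together in a second. At time 1, classes 1 and 2 move to a third state and class~3 to a fourth. At time 2, class~1 moves to $k$ and the others to a sixth state. Thus $\bar f=1/3$.

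The numbers $x_1,x_2,x_3$ uncensored in the three classes are independent binomial $(a,\pi)$ variables. When all three are positive, \eqref{eq:aj} gives
\[
 \widehat p_k(t)=(1+2r_1)r_2/3,\qquad r_1=\frac{x_2}{x_2+x_3},\quad r_2=\frac{x_1}{x_1+x_2}.
\]
With the convention $0/0=1/2$, symmetry gives $E(r_1)=E(r_2)=1/2$. The conditional bias is therefore $(2/3)\cov(r_1,r_2)+O\{(1-\pi)^a\}$. Now
\[
 r_1-\tfrac12=\frac{x_2-x_3}{2(x_2+x_3)},\qquad r_2-\tfrac12=\frac{x_1-x_2}{2(x_1+x_2)}.
\]
Multiplied by $a^{1/2}$, this pair converges to a normal limit with covariance $-\pi(1-\pi)/(4\pi)^2$. Its fourth moments are bounded, because $x_1+x_2$ and $x_2+x_3$ exceed $a\pi$ outside an event of exponentially small probability. Hence $a\cov(r_1,r_2)\to-(1-\pi)/(16\pi)$, which gives the result for $l=1$.

For general $l$, take $l$ copies that share the two final states and have separate sets of the other four. The Aalen--Johansen is then the average of the $l$ separate estimators and has the same bias.

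\section{Proof of Proposition~\ref{prop:lin}}\label{app:lin}
\subsection{Comparison with the true weights}
Let $v_i(s)=\{1-N_i(s)\}/G_i(s\wedge D_i)\in[0,\gamma]$ and $u=w-v$, so that $u(0)=0$. While subject $i$ is at risk, $v_i(s-)=1/G_i(s)$ and $v_i$ grows at rate $\lambda_iv_i$ with respect to $A$. It drops to zero at censoring. Let $v^{(i)}$ be $v$ with its $i$th entry set to zero. The compensator of $|u|^2$ has density $\sum_B\lambda_B\Gamma_B$ with respect to $A$, where, for vectors evaluated at $s-$ and restricted to $B$,
\[
 \Gamma_B=\sum_{i\in B}\big(|L_iw-v^{(i)}|^2-|u|^2\big)-2u^{\mathsf T}v.
\]
Let $b\ge3$. As $(L_iw)_i=0$, \eqref{eq:mean} gives $\sum_i(L_iw)^{\mathsf T}v^{(i)}=bw^{\mathsf T}v$. Moreover, $\sum_i|v^{(i)}|^2=(b-1)|v|^2$. By \eqref{eq:growth} and $|w|^2\le2|u|^2+2b\gamma^2$,
\[
 \Gamma_B=\sum_{i\in B}(|L_iw|^2-|w|^2)-2w^{\mathsf T}v+|v|^2
 \le|u|^2+\frac{2|w|^2}{b-2}\le5|u|^2+12\gamma^2.
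\]
For $b\le2$, $\Gamma_B$ is a fixed quadratic form in at most four variables $(u_j,v_j)$, so $\Gamma_B\le\kappa(|u|^2+1)$. There are at most $m$ groups. For the full vector, this gives $E|u(s)|^2\le\kappa\int_0^s(E|u|^2+m)\dd A$. By Gronwall's inequality,
\begin{equation}\label{eq:u2}
 \sup_{s\le t}E|w(s)-v(s)|^2\le\kappa m.
\end{equation}

\subsection{Group means}
Fix $s$. For a subject at risk, let $U_i=(f_i,v_i,v_if_i)$ with $v_i=1/G_i(s)$, and let $\nu_z=E\{U_i\mid R_i(s)=1,Z_i(s)=z\}$. We claim that
\begin{equation}\label{eq:means}
 E\sum_{i\in\mathcal R(s)}|\bar U_{B_i(s)}-\nu_{Z_i(s)}|^2\le\kappa m.
\end{equation}
A group $B$ consists of a cell $B_0$, with label $z$ say, and $b_1\ge0$ attached subjects. The numbers $b_1$ add up to at most $2m$ over the groups. The $U_i$ are bounded, so the attached subjects contribute at most $\kappa b_1$ to the sum. Since $|\bar U_B-\bar U_{B_0}|\le\kappa b_1/b$, the members of $B_0$ contribute at most $\kappa b_1+2|B_0|\,|\bar U_{B_0}-\nu_z|^2$. Given the risk set and the labels of its members, the $U_i$ in $B_0$ are independent with mean $\nu_z$. The last term thus has conditional expectation at most $\kappa$, and summing over the groups gives \eqref{eq:means}.

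\subsection{Linearization}
For a subject at risk, put $\xi_i^\circ(s)=\{f_i-q_i(s)\}/G_i(s)-c_i(s)$. By \eqref{eq:weight} with $G^*=G_i$,
\begin{equation}\label{eq:phialt}
 \phi_{Z,i}=f_i-p-\int_0^t\xi_i^\circ\dd M_i.
\end{equation}
Together with \eqref{eq:forward}, this gives
\begin{equation}\label{eq:rem}
 n\{\widetilde p_k(t)-p\}-\sum_i\phi_{Z,i}
 =-\sum_i\int_0^t(\xi_i-\xi_i^\circ)\dd M_i-\int_0^t\sum_i\lambda_i\xi_i\dd A.
\end{equation}
It suffices to bound the second moment of each term on the right by $\kappa m$.

In the last term, groups of size at least three contribute zero. At most $2J$ subjects belong to smaller groups, and for each of them $|\xi_i|\le|w_i|\le\gamma+|u_i|$. The integrand is thus at most $2J\gamma+(2J)^{1/2}|u(s-)|$ in absolute value, and \eqref{eq:u2} gives the bound.

By the martingale isometry, the first term has second moment at most
\[
 \int_0^tE\sum_{i\in\mathcal R(s)}(\xi_i-\xi_i^\circ)^2\dd A.
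\]
Write $\xi_i=\xi_i(u)+\xi_i(v)$. By \eqref{eq:bounds} and \eqref{eq:u2}, $E\sum_i\xi_i(u)^2\le\kappa m$. For $x\in[0,\gamma]^3$, define
\[
 g_i(x)=v_i(f_i-x_1)-(x_3-x_1x_2).
\]
This function is Lipschitz with constant $\kappa$, and $\xi_i^\circ=g_i(\nu_{Z_i(s)})$. In a group $B$, with $d_j=v_j-\bar v$,
\[
 g_i(\bar U_B)=\bar ve_i+d_ie_i-b^{-1}\sum_{j\in B}d_je_j.
\]
Comparison with \eqref{eq:xi} shows that $|\xi_i(v)-g_i(\bar U_B)|\le\kappa/b$ for $b\ge3$. The same holds for $b\le2$ by boundedness. Therefore
\[
 \sum_{i\in\mathcal R(s)}\{\xi_i(v)-\xi_i^\circ\}^2\le\kappa m+\kappa\sum_{i\in\mathcal R(s)}|\bar U_{B_i(s)}-\nu_{Z_i(s)}|^2,
\]
and the expectation is at most $\kappa m$ by \eqref{eq:means}. This proves \eqref{eq:lin}.

\subsection{The prediction}
Suppose that subject $i$ is censored at $\tau\le t$ in a group $B$ of size $b\ge2$. Restart the forward weights at $\tau$ from the indicator vector of $B'=B\setminus\{i\}$. Since $\widehat Q_i(\tau)$ is the mean of $F_j(\tau)$ over $B'$, \eqref{eq:telescope} gives
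\[
 (b-1)\{\widehat Q_i(\tau)-\bar f_{B'}\}=-\sum_j\int_{(\tau,t]}\xi_j\dd M_j-\int_\tau^t\sum_j\lambda_j\xi_j\dd A,
\]
with $\xi_j$ computed from the restarted weights. We have $\sum_j\xi_j^2\le18|w|^2$ and, as above, $|\sum_j\lambda_j\xi_j|\le(2J)^{1/2}|w|$. By \eqref{eq:w2}, the right-hand side has second moment at most $\kappa(b-1)$ given $\mathcal G_\tau$. As $|\bar f_{B'}-\bar f_B|\le1/b$, it follows that
\[
 E[\{\widehat Q_i(\tau)-\bar f_B\}^2\mid\mathcal G_\tau]\le\kappa/b,
\]
which is trivially true for $b=1$ as well. The quantities $|B_i(s)|$, $\bar f_{B_i(s)}$ and $q_i(s)$ are $\mathcal G$-predictable. Replacing $N_i$ by its compensator therefore gives
\[
 E\sum_i\int_0^t(\widehat Q_i-q_i)^2\dd N_i
 \le\kappa\int_0^tE\sum_{i\in\mathcal R(s)}\Big[|B_i(s)|^{-1}+\{\bar f_{B_i(s)}-q_i(s)\}^2\Big]\dd A(s).
\]
The first summands add up to the number of groups, and the second are covered by \eqref{eq:means}. This proves \eqref{eq:pred}.

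\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Let $Z$ be a baseline marker, uniform on $\{1,\ldots,m\}$. Every subject stays in the initial state until $t_0$ and then enters one of two absorbing states. Given $Z=z$, it enters $k$ with probability $\theta_z=(1+\eta\omega_z)/2$, where $\eta^2=m/(2n)$ and $\omega\in\{-1,1\}^m$ indexes the family. With $\delta_i=I(C_i>t_0)$, \eqref{eq:phiz} and \eqref{eq:weight} give
\[
 p+\phi_{Z,i}=\delta_if_i/\pi+(1-\delta_i/\pi)\theta_{Z_i}.
\]
Thus $np+\sum_i\phi_{Z,i}$ is an observable quantity plus $(\eta/2)\sum_z\omega_zH_z$, where $H_z=\sum_{i:Z_i=z}(1-\delta_i/\pi)$ is also observable.

Put the uniform prior on $\omega$. The likelihood factorizes over $z$, so the $\omega_z$ remain independent given the data. The maximum risk is at least the mean posterior variance:
\begin{equation}\label{eq:bayes}
 \max_\omega E\Big(n\widehat\theta-np-\sum_i\phi_{Z,i}\Big)^2\ge\frac{\eta^2}{4}\sum_{z=1}^mE\{H_z^2\var(\omega_z\mid\text{data})\}.
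\end{equation}
Let $n_z$ be the number of subjects with $Z_i=z$. Condition on all $(Z_i,C_i)$, and let $P_+$ and $P_-$ be the mass functions of the observed outcomes of these subjects under $\omega_z=1$ and $\omega_z=-1$. By the Cauchy--Schwarz inequality, the conditional mean of $\var(\omega_z\mid\text{data})$ is
\[
 \sum\frac{2P_+P_-}{P_++P_-}\ge\Big\{\sum(P_+P_-)^{1/2}\Big\}^2\ge(1-\eta^2)^{n_z}.
\]
The last step holds because each of at most $n_z$ observed outcomes contributes a factor $(1-\eta^2)^{1/2}$ to the sum in braces. Next, $E(H_z^2\mid Z_1,\ldots,Z_n)=n_z(1-\pi)/\pi$, and
\[
 E\{n_z(1-\eta^2)^{n_z}\}=\frac nm(1-\eta^2)\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac n{4m}.
\]
The right-hand side of \eqref{eq:bayes} is therefore at least $m(1-\pi)/(32\pi)$. Dividing by $n$ finishes the proof.

\section{Proof of Proposition~\ref{prop:eff}}\label{app:eff}
Given the trajectory, the probability that $R(s)=1$ is $I(D\ge s)G(s)$, a function of $\mathcal H(s-)$. Hence $E\{f\mid\mathcal H(s-),R(s)=1\}=Q(s)$, and so
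\begin{equation}\label{eq:qc}
 q(s)=E\{Q(s)\mid R(s)=1,Z(s)\},\qquad
 c(s)=E\Big\{\frac{Q(s)-q(s)}{G(s)}\,\Big|\,R(s)=1,Z(s)\Big\}.
\end{equation}
By \eqref{eq:phiz} and \eqref{eq:eff}, $\phi^{\eff}-\phi_Z=\int_0^t\{(Q-q)/G-c\}\dd M$. The factor $\lambda(s)$ is a function of $s$ and $Z(s)$, and subtracting a conditional mean cannot increase a conditional second moment. The martingale isometry thus gives $E(\phi^{\eff}-\phi_Z)^2\le\varepsilon_Z^2$. These differences are independent across subjects and have mean zero, so (i) follows from \eqref{eq:lin} and Minkowski's inequality.

For (ii), define the function of the uncensored trajectory
\[
 \psi_i=f_i-p+\int_0^tI(D_i\ge s)\frac{f_i-Q_i(s)}{G(s)}\dd A(s).
\]
It has mean zero, and $|\psi_i|\le\gamma$. By \eqref{eq:weight}, $\phi_i^{\eff}=f_i-p-\int_0^t(f_i-Q_i)G^{-1}\dd M_i$. Thus $\phi_i^{\eff}=\psi_i$ for a complete subject, whereas for a subject censored at $\tau<T_i$,
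\[
 \psi_i-\phi_i^{\eff}=\frac{f_i-Q_i(\tau)}{G(\tau)}+\int_\tau^tI(D_i\ge s)\frac{f_i-Q_i(s)}{G(s)}\dd A(s).
\]
The right-hand side has mean zero given $C_i=\tau$, $\mathcal H_i(\tau-)$ and the data of the other subjects. Almost surely the trajectory does not jump at $C_i$, so these variables determine whether the subject is censored and, if it is, all the observed data. Since $\Delta_n$ is a bounded function of the observed data, $E(\Delta_n\phi_i^{\eff})=E(\Delta_n\psi_i)$.

Moreover, $E(\phi_i^{\eff}\mid\mathcal G_0)=f_i-p$, so $E(\Delta_n\mid\mathcal G_0)$ is the conditional bias $\beta$ in \eqref{eq:bias}. Expanding the square now gives
\[
 nE\{\widetilde p_k(t)-p\}^2-\var(\phi^{\eff})-nE(\Delta_n^2)=2E\Big(\beta\sum_i\psi_i\Big).
\]
By \eqref{eq:bias}, $E(\beta^2)\le\kappa n^{-1}E[\{1-G(t)/2\}^{n_t}]=\kappa n^{-1}(1-y/2)^n$, while $E(\sum_i\psi_i)^2\le n\gamma^2$. The Cauchy--Schwarz inequality yields (ii).

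For (iii), fix $s$ with $\pr\{R(s)=1\}>0$. The $\sigma$-fields generated by $Z^{(l)}(s)$ increase with $l$. By right-continuity of the paths, together they generate $\sigma\{\mathcal H(s-)\}$. By \eqref{eq:qc} and the martingale convergence theorem under the law given $R(s)=1$, the corresponding $q(s)$ converge to $Q(s)$ in mean square. Since $G^{-1}\le\gamma$ and $A(t)<\infty$, dominated convergence gives $\varepsilon_{Z^{(l)}}\to0$. The constant in (i) does not depend on the working state, so $nE(\Delta_n^2)\to0$ whenever $l_n\to\infty$ and $m_{l_n}/n\to0$.

\end{document}
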